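# A Short Proof of the Rank Formulas for Hessian Maps of Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh, Bachmann and Hofmann computed the rank of the outer-product Hessian of a deep linear network, and of each block column of its functional Hessian, by block elimination on Kronecker products. We derive both results from one count of matrix entries. The first follows from two inclusions of subspaces. The second is the first, applied to a network obtained by rotating the layers cyclically. The upper bounds hold at all weights. The printed hypothesis, that each weight matrix has maximal rank, does not by itself imply the equalities. We prove them at every point where they are true, and in particular almost surely at random initialization. We also prove, for generic weights, the formula for the rank of the full Hessian that the original paper observed in experiments.

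## 1 Introduction

The loss Hessian of a neural network is highly degenerate in practice [1]. For deep linear networks, Singh, Bachmann and Hofmann [2] explained how much of this degeneracy the architecture forces. Let $r$ be the rank of the input covariance, $K$ the output dimension, and $q$ the smallest of $r$, $K$ and the hidden widths. Their main theorem gives the outer-product part of the Hessian the rank $q(r+K-q)$. A companion theorem treats the remaining, functional part one layer at a time. Together these bound the Hessian rank in terms of the sum of the widths.

The two theorems have separate proofs in [2], with three cases for the first and six for the second. Our aim is to remove the cases and the matrix elimination inside them. *The key observation is that each block column of the functional Hessian has the rank of the Jacobian of another linear network.* So only one rank has to be found, and a count of matrix entries determines it.

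**Contributions.**

- Section 4.2: We prove the main theorem of [2] in a few lines, without induction or case distinctions.
- Section 4.3: We deduce the functional-Hessian theorem from it, treating all layers alike.
- Section 4.4: We bound the rank of the full Hessian, at all weights, by the value observed in [2].
- Section 5.1: We correct the hypothesis of [2] and determine exactly where the two theorems hold.
- Section 5.2: We show that the bounds for the functional and full Hessians are generically attained. We know of no earlier proof of this.

**Related work.** The closest work, and the simplest earlier route to the main theorem that we know, is due to Trager, Kohn and Bruna [3, Lemma 3 and Theorem 4]. They write the Jacobian image of an $L$-fold matrix product as a sum of $L$ subspaces and express its dimension by a formula with $2L-1$ terms. They then characterize maximal rank separately with and without a bottleneck. The geometric picture behind Section 4.2 is theirs, as is the criterion in Proposition 9. Our proof avoids computing the dimension of that sum. Their formula is more informative at degenerate weights, but they do not treat the rank of the functional Hessian. Arguing through the first and last layers alone also appears in the analysis of critical points by Lejay, Lenotre and Toubra [4].

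Gesmundo [5] studies the trace of a product of square matrices. He records that its partial derivatives are cyclically rotated products, and shows that its Hessian is generically nonsingular by evaluating it at one point. We use both ideas. Jacot, Gabriel and Hongler [6] bound a Hessian rank by factoring a gradient through a smaller space, and Baker et al. [7] note that a bottleneck limits the rank of every layer gradient. Section 4.4 combines these observations. The approach of [2] was extended to convolutional networks in [8].

## 2 Setup and Formalism

**General notation.** We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|\cdot\|$ for the corresponding norm. For $k\ge l$, put $W^{k:l}=W^k\cdots W^l$. The empty product $W^{l-1:l}$ is an identity matrix.

**Deep linear networks.** The parameters are $\theta=(W^1,\dots,W^L)$, with $L\ge2$ and $W^l\in\mathbb R^{M_l\times M_{l-1}}$. The network computes $x\mapsto Px$, where $P=W^{L:1}$. The loss is $\mathcal L(\theta)=\frac12\mathbf E\|Px-y\|^2$, for data with finite second moments. Put

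$$\Sigma=\mathbf E[xx^\top],\qquad \Sigma_{yx}=\mathbf E[yx^\top],\qquad \Omega=P\Sigma-\Sigma_{yx}.$$

As in [2], we restrict the input to the span of the data. This discards only parameter directions on which the predictions do not depend. Thus $M_0=r=\operatorname{rk}\Sigma$ and $\Sigma\succ0$. Finally, $K=M_L$ and $M=M_1+\dots+M_{L-1}$.

## 3 Hessian Maps of Linear Networks

By the product rule, the Jacobian of $\theta\mapsto P$ and the layer gradients of the loss are

$$J(X_1,\dots,X_L)=\sum_{l=1}^L W^{L:l+1}X_l\,W^{l-1:1},\tag{1}$$

$$(\nabla_l\mathcal L)^\top=W^{l-1:1}\,\Omega^\top\, W^{L:l+1}.\tag{2}$$

The chain rule splits the loss Hessian as $H_{\mathcal L}=H_o+H_f$. The *outer-product Hessian* $H_o$ is the matrix of the quadratic form $X\mapsto\|J(X)\Sigma^{1/2}\|^2$. The *functional Hessian* $H_f$ is the Hessian of $\operatorname{tr}(\Omega^\top W^L\cdots W^1)$, with $\Omega$ frozen at its current value.

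We write $H^{\bullet l}$ for the block column of $H$ belonging to layer $l$. The matrix called $A_o$ in [2] is $J^\top$. The block $\widehat H_f^{\bullet l}$ used there is $H_f^{\bullet l}$ with its columns permuted.

## 4 Main result: A short analysis of the Hessian rank

**Preliminaries.** Set

$$q=\min(M_0,\dots,M_L),\qquad s=\operatorname{rk}\Omega,\qquad \hat q=\min(q,s).$$

Both minima are called $q$ in [2]; we follow [8] in distinguishing them. Statements 1–7 carry the numbers of their counterparts in [2], and their proofs are complete in this section. The conditions for equality below hold almost surely at random initialization (Proposition 8).

### 4.1 Analytical tool

For a matrix $A$ with $m$ rows and a matrix $B$ with $n$ columns, let

$$T(A,B)=\{AX+YB\}\subseteq\mathbb R^{m\times n},$$

where $X$ and $Y$ range over all matrices of compatible sizes. The first part of the following lemma is the rank identity of Chuai and Tian [9] used in [2], written without Kronecker products.

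**Lemma 1.**

*(a) $\dim T(A,B)=mn-(m-\operatorname{rk}A)(n-\operatorname{rk}B)$.*

*(b) Let $A(\theta)\in\mathbb R^{m\times k}$ and $B(\theta)\in\mathbb R^{k\times n}$ be differentiable, with $k\le\min(m,n)$. Then the Jacobian of $AB$ has rank at most $k(m+n-k)$.*

*Proof.* (a) Choose bases in which the column space of $A$ and the row space of $B$ are spanned by the first coordinate vectors. Then $T(A,B)$ consists of the matrices whose lower right $(m-\operatorname{rk}A)\times(n-\operatorname{rk}B)$ corner is zero.

(b) Every derivative $A\dot B+\dot AB$ lies in $T(A,B)$, whose dimension is at most $mn-(m-k)(n-k)$. ∎

### 4.2 Rank of the outer-product Hessian

First we remove the data from the problem.

**Proposition 2.** $\operatorname{rk}H_o=\operatorname{rk}J$.

*Proof.* The positive semidefinite form $\|J(X)\Sigma^{1/2}\|^2$ vanishes exactly on $\ker J$. ∎

The two end layers now bound the image of $J$ from inside, and a narrowest layer bounds it from outside. This gives the main theorem.

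> **Theorem 3.** *Let $a=\operatorname{rk}W^{L:2}$ and $b=\operatorname{rk}W^{L-1:1}$. At all weights,*
> $$ra+Kb-ab\;\le\;\operatorname{rk}J\;\le\;q(r+K-q).$$
> *If $\operatorname{rk}P=q$, the three quantities are equal.*

*Proof.* The first and last terms of (1) show that the image of $J$ contains $T(W^{L:2},W^{L-1:1})$. By Lemma 1(a), this space has dimension $Kr-(K-a)(r-b)$, which is the lower bound.

Choose $c$ with $M_c=q$. Lemma 1(b), applied to $P=W^{L:c+1}W^{c:1}$, is the upper bound.

If $\operatorname{rk}P=q$, then $a,b\ge q$. So the lower bound is at least $Kr-(K-q)(r-q)$, which is the upper bound. ∎

The statement and proof also hold for a single layer, $L=1$. With Proposition 2 we obtain:

**Corollary 4.** *At all weights $\operatorname{rk}H_o\le q(r+K-q)$, with equality if $\operatorname{rk}P=q$.*

### 4.3 Rank of the functional Hessian

In the trace that defines $H_f$, the matrix $\Omega^\top$ joins the output back to the input through a space of dimension $s$. The layers therefore form a cycle with widths

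$$N_0=N_L=s,\qquad N_l=M_l\quad(0<l<L).$$

Since $s\le\min(r,K)$, the smallest of these is $\hat q$. Differentiating with respect to one layer removes it from the cycle and leaves an ordinary linear network.

> **Theorem 5.** *At all weights and for every $1\le l\le L$,*
> $$\operatorname{rk}H_f^{\bullet l}\le\hat q\,(N_{l-1}+N_l-\hat q),$$
> *with equality if $\operatorname{rk}\nabla_l\mathcal L=\hat q$.*

*Proof.* We may assume $s>0$, since otherwise $H_f=0$. Write $\Omega^\top=DC$ with $D\in\mathbb R^{r\times s}$ injective and $C\in\mathbb R^{s\times K}$ surjective. Put $Z^1=W^1D$, $Z^L=CW^L$, and $Z^k=W^k$ for the other layers. Then

$$\operatorname{tr}(\Omega^\top W^L\cdots W^1)=\operatorname{tr}(Z^L\cdots Z^1)=:g(Z).$$

Each linear map $\Pi_k:W^k\mapsto Z^k$ is surjective. With $\Pi=\operatorname{diag}(\Pi_1,\dots,\Pi_L)$ and $H_g$ the Hessian of $g$, the chain rule gives $H_f^{\bullet l}=\Pi^\top H_g^{\bullet l}\,\Pi_l$. Hence $H_f^{\bullet l}$ and $H_g^{\bullet l}$ have the same rank.

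By symmetry of $H_g$, this is the rank of its $l$-th block row, which is the Jacobian of $\nabla_lg$. By cyclicity of the trace,

$$(\nabla_l g)^\top=Z^{l-1}\cdots Z^1\,Z^L\cdots Z^{l+1}=:G_l.\tag{3}$$

This is a linear network with $L-1$ freely varying layers, input width $N_l$, output width $N_{l-1}$ and smallest width $\hat q$. Theorem 3 gives the bound, with equality if $\operatorname{rk}G_l=\hat q$.

Finally, (2) equals $DG_1$ for $l=1$, $G_LC$ for $l=L$, and $G_l$ otherwise. So $\operatorname{rk}G_l=\operatorname{rk}\nabla_l\mathcal L$. ∎

Substituting the values of $N_l$ recovers the three formulas of [2] for the first, inner and last layers. Adding over $l$ gives:

**Corollary 6.** *At all weights, $\operatorname{rk}H_f\le2\hat qM+2\hat qs-L\hat q^{\,2}$.*

### 4.4 Overall bound on the Hessian rank

The overall bound of [2] is the sum of the bounds in Corollaries 4 and 6, so it too holds at all weights. Lemma 1 also applies to $H_{\mathcal L}$ directly, and this improves that bound by $2qs-q^2$ whenever $s\ge q$.

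> **Theorem 7.** *At all weights, $\operatorname{rk}H_{\mathcal L}^{\bullet l}\le q(M_{l-1}+M_l-q)$. Consequently,*
> $$\operatorname{rk}H_{\mathcal L}\le 2qM-Lq^2+q(r+K).$$

*Proof.* The transpose of $H_{\mathcal L}^{\bullet l}$ is the Jacobian of $\nabla_l\mathcal L$, where $\Omega$ now varies with $\theta$. The product (2) passes through all the widths $M_0,\dots,M_L$. Split it into two factors at a width equal to $q$, allowing an identity factor, and apply Lemma 1(b). Then add over $l$. ∎

## 5 Further results

The proofs for this section are in Appendices S1 and S2.

### 5.1 The role of the assumption

The theorems of [2] are stated under the assumption that each $W^l$ has maximal rank. Their proofs also use the ranks of *products* of weight matrices, justified by appeal to random initialization [2, Appendices S2.6 and S3.3]. Some such extra condition is necessary.

**Example.** Take widths $(1,2,1,2,1)$, with $W^1=W^3=(1,0)^\top$ and $W^2=W^4=(0,1)$. Every layer has maximal rank. But each term of (1) contains $W^2W^1=0$ or $W^4W^3=0$. So $J=0$, whereas $q(r+K-q)=1$.

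With $x=1$ and $y=-1$ we have $\Omega=1$. The Jacobian image of $G_1=W^4W^3W^2$ is the line spanned by $W^2$. So $\operatorname{rk}H_f^{\bullet1}=1$, whereas the formula gives $2$.

Call a property *generic* if it holds outside the zero set of a nonzero polynomial in $\theta$. By Fubini's theorem, such a property holds almost surely when the weights have a joint density, or are independent with atomless laws. The next statement therefore covers the random initializations on which the proofs of [2] rely.

**Proposition 8.** *For every data distribution, generic weights satisfy $\operatorname{rk}P=\operatorname{rk}\nabla_l\mathcal L=\hat q=q$ for all $l$.*

We lose nothing at nongeneric weights either. The main theorem of [2] asserts that the three quantities in Theorem 3 coincide. Our inequalities prove this as soon as the outer two coincide, hence wherever the assertion is true. For Theorem 5, the following form of [3, Theorem 4] settles the remaining points.

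**Proposition 9.** *For a linear network with $L\ge1$ layers, $\operatorname{rk}J=q(r+K-q)$ if and only if $\operatorname{rk}P=q$ or a single term of (1) already maps onto $\mathbb R^{K\times r}$.*

The proof of Theorem 5 identifies $\operatorname{rk}H_f^{\bullet l}$ with the Jacobian rank of the network (3), without any assumption on the weights. Proposition 9, applied to that network, thus gives exactly the points of equality in Theorem 5.

### 5.2 Exact formulas at initialization

The experiments of [2] found equality in Corollary 6 and in Theorem 7, the latter being recorded there as Fact 7. Both equalities hold generically.

> **Theorem 10.** *For every data distribution, generic weights satisfy $s=\min(r,K,q+\operatorname{rk}\Sigma_{yx})$ and*
> $$\operatorname{rk}H_f=2qM+2qs-Lq^2,\qquad \operatorname{rk}H_{\mathcal L}=2qM-Lq^2+q(r+K).$$

**Independence of the layers.** Each of these ranks is the sum of the bounds for the block columns. So the block columns of $H_f$ generically have linearly independent ranges, and the same is true of $H_{\mathcal L}$. In particular, $\ker H_{\mathcal L}$ is a direct sum of spaces supported on single layers, of dimensions $(M_{l-1}-q)(M_l-q)$. This explains the observation in [2] that the rank deficiency counts the parameters of a network with every width reduced by $q$.

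## 6 Conclusion

**Summary.** The two rank theorems of [2] follow from the product rule, the cyclicity of the trace, and the dimension of a space of matrices with a zero corner. No generalized inverses, block eliminations or formulas for sums of many subspaces are needed. The upper bounds involve no assumption on the weights, so they hold along every training trajectory.

**Discussion.** The proofs of Theorems 5 and 7 use only that $\Omega$ is the gradient of the loss with respect to $P$. They apply unchanged to any twice continuously differentiable function of $P$. Our proofs of Proposition 8 and Theorem 10 use the squared loss. The observations of [2] on the numerical rank of nonlinear networks remain outside this argument.

# Supplementary Material

Throughout, $E_l$ is the $M_l\times M_{l-1}$ matrix with $I_q$ in its upper left corner and zeros elsewhere.

## S1 Conditions for equality

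### S1.1 Proof of Proposition 8

The matrices $P$ and $\nabla_l\mathcal L$ factor through a space of dimension $q$, so their ranks are at most $q$. Write $[A]$ for the leading $q\times q$ block of $A$. When $W^k=tE_k$ for all $k$,

$$[P]=t^LI_q,\qquad[\nabla_l\mathcal L]=t^{L-1}\big(t^L[\Sigma]-[\Sigma_{yx}]\big).$$

Since $[\Sigma]\succ0$, these blocks are invertible for large $t$. Hence $\det[P]\prod_l\det[\nabla_l\mathcal L]$ is a nonzero polynomial in $\theta$. Outside its zero set all these ranks equal $q$. Then $s\ge q$ by (2), so $\hat q=q$. ∎

### S1.2 Proof of Proposition 9

The first condition suffices by Theorem 3. The second gives $\operatorname{rk}J=Kr\ge q(r+K-q)$, so the upper bound is again attained.

Conversely, suppose the bound is attained. For every $c$, the image of $J$ lies in $T(W^{L:c+1},W^{c:1})$. Lemma 1(a) therefore gives

$$(K-\operatorname{rk}W^{L:c+1})(r-\operatorname{rk}W^{c:1})\le(K-q)(r-q).\tag{4}$$

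If $q<\min(r,K)$, choose $c$ with $M_c=q$. Both ranks in (4) are at most $q$, so both must equal $q$. Thus $W^{L:c+1}$ is injective and $\operatorname{rk}P=\operatorname{rk}W^{c:1}=q$.

If $q=\min(r,K)$, the right side of (4) is zero. Take the least $l\ge1$ with $\operatorname{rk}W^{L:l+1}=K$, which exists because $l=L$ qualifies. Then $\operatorname{rk}W^{l-1:1}=r$: this is trivial for $l=1$, and otherwise follows from (4) with $c=l-1$. So the $l$-th term of (1) is surjective. ∎

## S2 Exact formulas

### S2.1 Proof of Theorem 10

Put $s_*=\min(r,K,q+\operatorname{rk}\Sigma_{yx})$. Then $q\le s_*$, and $s\le s_*$ at all weights. It suffices to find one point where the ranks of $\Omega$, $H_f$ and $H_{\mathcal L}$ are at least the claimed values, with $s_*$ in place of $s$. Minors are polynomials in $\theta$, so these lower bounds then hold generically. Corollary 6 and Theorem 7 supply the matching upper bounds.

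**Part 1: Choice of the point.** Take a singular value decomposition $\Sigma_{yx}\Sigma^{-1/2}=O_1YO_2^\top$, listing the zero diagonal entries of $Y\in\mathbb R^{K\times r}$ first. For $\varepsilon>0$, use $\varepsilon W^1\Sigma^{1/2}O_2$ and $O_1^\top W^L$ as the new first and last layers. The loss becomes

$$\tfrac12\varepsilon^{-2}\|P-\varepsilon Y\|^2+\text{const}.$$

This invertible linear change preserves the three ranks. We may therefore assume $\Sigma=I$ and $\Sigma_{yx}=\varepsilon Y$, with $\varepsilon>0$ as small as we wish.

At the point $W^l=E_l$, we have $\Omega=\operatorname{diag}(\Lambda,\Lambda')$ with $\Lambda$ diagonal of size $q\times q$. As $\varepsilon\to0$, $\Lambda\to I_q$ and $\Lambda'\to0$. By the ordering of $Y$, for $\varepsilon>0$,

$$\operatorname{rk}\Lambda'=\min\big(\operatorname{rk}Y,\ \min(r,K)-q\big)=s_*-q.$$

Thus $s=s_*$ for small $\varepsilon>0$.

**Part 2: The quadratic forms.** Restriction to a subspace cannot increase the rank of a quadratic form. We restrict to directions

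$$X_l=\begin{pmatrix}S_l&U_l\\V_l&0\end{pmatrix},\qquad S_l\in\mathbb R^{q\times q},$$

where some blocks may be empty. These form a space of dimension

$$\sum_l q(M_{l-1}+M_l-q)=2qM-Lq^2+q(r+K).$$

Put $S=\sum_lS_l$. Block multiplication gives $P(\theta+tX)=P+tP_1+t^2P_2+O(t^3)$, where

$$P_1=\begin{pmatrix}S&U_1\\V_L&0\end{pmatrix},\qquad
P_2=\begin{pmatrix}\sum_{k>l}S_kS_l+\sum_{l<L}U_{l+1}V_l&*\\ *&V_LU_1\end{pmatrix}.$$

The form of $H_f$ is $2\langle\Omega,P_2\rangle=Q_1+Q_2+Q_3$, with

$$Q_1=2\sum_{k>l}\operatorname{tr}(\Lambda S_kS_l),\qquad
Q_2=2\sum_{l<L}\operatorname{tr}(\Lambda U_{l+1}V_l),\qquad
Q_3=2\langle\Lambda',V_LU_1\rangle.$$

Adding $\|P_1\|^2$ gives the form of $H_{\mathcal L}$:

$$\big(Q_1+\|S\|^2\big)+Q_2+\big(Q_3+\|U_1\|^2+\|V_L\|^2\big).$$

In both sums the three terms involve disjoint sets of variables, so their ranks add.

**Part 3: The ranks.** At $\varepsilon=0$, the following four forms are nondegenerate in their own variables.

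- $Q_1=\operatorname{tr}S^2-\sum_l\operatorname{tr}S_l^2$. Its gradient vanishes only if $S_l=S$ for all $l$. Then $S=LS$, so every $S_l$ is zero, because $L\ge2$.
- $Q_1+\|S\|^2$. Its gradient vanishes only if $S_l=S+S^\top$ for all $l$. Then $S$ is symmetric and $S=2LS$, so every $S_l$ is zero.
- $Q_2$. It pairs the entries of $U_{l+1}$ one-to-one with those of $V_l$.
- $Q_3+\|U_1\|^2+\|V_L\|^2$. It is positive definite, since $Q_3=0$.

By continuity of determinants, all four remain nondegenerate for small $\varepsilon>0$. The restriction of $H_{\mathcal L}$ is then nondegenerate, which gives its required rank.

For $H_f$, write $Q_3=2\sum_{i=1}^qv_i^\top\Lambda'u_i$, where $v_i$ are the columns of $V_L$ and $u_i^\top$ the rows of $U_1$. This form has rank $2q\operatorname{rk}\Lambda'$. Therefore

$$\operatorname{rk}H_f\ \ge\ Lq^2+2q\sum_{l=1}^{L-1}(M_l-q)+2q(s_*-q)=2qM+2qs_*-Lq^2.\qquad∎$$
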